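# A Short Proof of Linear Convergence for Inexact MAX-VAR Canonical Correlation Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

MAX-VAR generalized canonical correlation analysis (GCCA) fits one low-dimensional representation to several views of a data set. The main theorem of Fu, Huang, Hong, Sidiropoulos and So states that their algorithm `AltMaxVar` approaches a global optimum at a linear rate, even with inexact least squares steps. We give a proof that tests each update against a single vector orthogonal to the new iterate. This yields one scalar inequality, and the rate follows by collecting terms. No inverse estimate, rank argument or variational formula for the tangent is needed.

The published accuracy condition needs a repair: a four-dimensional run of the algorithm satisfies it and never approaches the optimum. We prove the theorem with two subscripts in that condition exchanged, keeping the original rate and constants and allowing every admissible starting point. The unrepaired condition is also shown to suffice when one component is sought or the initial angle is at most $67.5^\circ$.

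## 1 Introduction

Generalized canonical correlation analysis (GCCA) extracts what several feature representations of the same objects have in common [2]. Its MAX-VAR formulation is an eigenvalue problem whose matrix is often too large to store. Fu *et al.* [1] proposed `AltMaxVar`, which avoids forming that matrix. Their main result [1, Theorem 2] gives a linear rate of convergence to the optimal subspace.

The proof in [1] builds on [3], [4] and treats the algorithm as a perturbed orthogonal iteration [5]. It tracks a ratio of two matrices, bounds the inverse of a perturbed matrix, and argues separately that the inverses exist. Such ratios also drive the noisy power method analyses in [6], [7]. A quantized version of `AltMaxVar` was treated as a noisy orthogonal iteration in [8], with convergence to a neighborhood of the optimum.

The simplest earlier argument that we know is due to Hardt and Price [9, Lemma 2.3]. They express the tangent of the largest principal angle as an extremal quotient of vector norms, and bound the numerator and denominator separately. This works well when the error tolerance is set by the *old* iterate. The theorem in [1], however, sets it by the *new* iterate, and then the quotient bound does not give the stated contraction factor.

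**Contributions** We replace these estimates by one division-free inequality between consecutive angles (Lemma 1). Its proof uses Pythagoras' theorem, the triangle inequality and the basic properties of singular values. The inequality gives the rate of [1] for both kinds of tolerance at once (Theorem 1). The whole proof consists of Eq. (5) and Appendices A and B.

We also show that the condition printed in [1] is insufficient in general, so that some repair is unavoidable, and we identify cases in which none is needed (Proposition 1).

**Notation** We write $\mathcal R(A)$ for the range of $A$, and $\|\cdot\|$ for the Euclidean or spectral norm. The quantities $\sigma_{\min}(A)$ and $\sigma_{\max}(A)$ are the minimum and maximum of $\|Az\|$ over unit vectors $z$. Rows and columns are selected as in `MATLAB`, and $e_m$ is the $m$th coordinate vector.

## 2 Background

Let $X_i\in\mathbb R^{L\times M_i}$, $i=1,\dots,I$, be views with full column rank. Let $\mu_i\ge0$ and $1\le K<L$. The problem is
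$$
\min_{\{Q_i\},\,G}\ \sum_{i=1}^I\left(\tfrac12\|X_iQ_i-G\|_F^2+\tfrac{\mu_i}{2}\|Q_i\|_F^2\right),
$$
where $G\in\mathbb R^{L\times K}$ has orthonormal columns. Eliminating the $Q_i$ leads to the positive semidefinite matrix
$$
M=\sum_{i=1}^I X_i(X_i^TX_i+\mu_i\mathbf I)^{-1}X_i^T=U_1\Lambda_1U_1^T+U_2\Lambda_2U_2^T .
$$
Here $[U_1,U_2]$ is orthogonal, the eigenvalues are $\lambda_1\ge\dots\ge\lambda_L\ge0$, and $\Lambda_1$ contains the first $K$ of them. We assume $\lambda_K>\lambda_{K+1}$, so that the optimal $G$ are the orthonormal bases of $\mathcal R(U_1)$.

For a feasible $G$ and a unit vector $z$, we have $\|U_1^TGz\|^2+\|U_2^TGz\|^2=1$. Hence there is an angle $\theta(G)\in[0,\pi/2]$, the largest principal angle, with
$$
\cos\theta(G)=\sigma_{\min}(U_1^TG),\qquad \sin\theta(G)=\|U_2^TG\|=:\operatorname{dist}(\mathcal R(G),\mathcal R(U_1)). \tag{1}
$$

Consider `AltMaxVar` without damping ($\gamma=1$ in [1]). Iteration $r\ge1$ takes $T$ gradient steps on each $Q_i$, starting from $Q_i^{(r-1)}$. The accuracy $\epsilon^{(r)}$ of the result is measured by
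$$
\|Q_i^{(r)}-\tilde Q_i^{(r)}\|\le\epsilon^{(r)},\qquad \tilde Q_i^{(r)}=(X_i^TX_i+\mu_i\mathbf I)^{-1}X_i^TG^{(r-1)}. \tag{2}
$$
The algorithm then computes an economy-size SVD $\frac1I\sum_iX_iQ_i^{(r)}=U_R\Sigma_RV_R^T$ and sets $G^{(r)}=U_RV_R^T$. Define
$$
\theta_r=\theta(G^{(r)}),\qquad \beta=\sum_{i=1}^I\|X_i\|,\qquad \delta=\frac{\lambda_K-\lambda_{K+1}}3,
$$
$$
\varrho=\frac{\lambda_{K+1}+\delta}{\lambda_K-\delta}=\frac{2\lambda_{K+1}+\lambda_K}{2\lambda_K+\lambda_{K+1}}<1 .
$$
(The norm $\|X_i\|$ is denoted by $\lambda_{\max}(X_i)$ in [1].) Theorem 2 of [1] asserts that
$$
\operatorname{dist}\big(\mathcal R(G^{(r)}),\mathcal R(U_1)\big)\le\varrho^{\,r}\tan\theta_0\quad\text{for all } r, \tag{3}
$$
provided that $\cos\theta_0>0$ and, at every iteration,
$$
\beta\epsilon^{(r)}\le\delta\,\min\big\{\sigma_{\min}(U_2^TG^{(j)}),\ \sigma_{\max}(U_1^TG^{(j)})\big\}. \tag{4}
$$
A proof has to deal with two issues.

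1) **The index.** The statement in [1] has $j=r$, whereas its proof uses the iterate entering the step, i.e., $j=r-1$. We cover both.

2) **The subscripts.** The proof in [1] bounds $\|(U_1^TG)^{-1}\|$ by $1/\sigma_{\max}(U_1^TG)$, but this norm equals $1/\sigma_{\min}(U_1^TG)$. That argument therefore supports (4) only with $\sigma_{\min}$ in both places. Our hypothesis will be weaker than this mended one.

## 3 Proposed Approach

### 3.1 A One-Step Inequality

We need only one fact about the algorithm. Let $E^{(r)}=\sum_iX_i(Q_i^{(r)}-\tilde Q_i^{(r)})$, so that $\sum_iX_iQ_i^{(r)}=MG^{(r-1)}+E^{(r)}$. The SVD step and (2) give
$$
\mathcal R\big(MG^{(r-1)}+E^{(r)}\big)\subseteq\mathcal R(G^{(r)}),\qquad \|E^{(r)}\|\le\beta\epsilon^{(r)}. \tag{5}
$$
Thus, along any direction orthogonal to the new iterate, the error cancels $MG^{(r-1)}$ exactly. Choosing such a direction as close as possible to $\mathcal R(U_1)$ yields the following bound.

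**Lemma 1.** *Let $G,G'\in\mathbb R^{L\times K}$ have orthonormal columns, and let $\theta=\theta(G)$ and $\theta'=\theta(G')$. If $\mathcal R(MG+E)\subseteq\mathcal R(G')$, then*
$$
\lambda_K\cos\theta\,\sin\theta'-\lambda_{K+1}\sin\theta\,\cos\theta'\ \le\ \|E\|. \tag{6}
$$

Appendix A contains the proof. Projecting a residual onto an orthogonal complement is a classical device from the perturbation theory of Davis and Kahan [10]. Indeed, for $G'=G$, inequality (6) becomes $(\lambda_K-\lambda_{K+1})\sin2\theta\le2\|E\|$, which has the form of their $\sin2\theta$ theorem. Here the device is applied to two consecutive iterates, and no result of [10] is invoked.

### 3.2 Comparison with the Quotient Bound

Reduced to the present setting, the method of [9] gives
$$
\tan\theta'=\max_{\|z\|=1}\frac{\|U_2^T(MG+E)z\|}{\|U_1^T(MG+E)z\|}\le\frac{\lambda_{K+1}\sin\theta+\|E\|}{\lambda_K\cos\theta-\|E\|}. \tag{7}
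$$
To justify (7), one checks that the denominator is positive, deduces that $MG+E$ has full rank and hence spans $\mathcal R(G')$, and applies the quotient formula for the tangent. Lemma 1 needs none of these steps and holds for errors of any size.

Bound (7) does imply the case $j=r-1$ of Theorem 1 below, so we do not claim that case as a new result. However, clearing denominators in (7) gives (6) with an extra factor $\sin\theta'+\cos\theta'$ on the right, and this loss matters when $j=r$. For example, let $\lambda_K=3$, $\lambda_{K+1}=0$ and $\cos\theta=\sqrt2/3$. Then (7) permits $\tan\theta'=1$ with $\|E\|=\delta\min\{\sin\theta',\cos\theta'\}$, although $\varrho\tan\theta=\sqrt{7/8}<1$.

## 4 Convergence Properties

We now state the main theorem of [1], with the two subscripts in (4) exchanged.

**Theorem 1.** *In the setting of Section 2, assume that $\cos\theta_0>0$. Suppose that for every $r\ge1$ there is a $j\in\{r-1,r\}$ such that*
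$$
\beta\epsilon^{(r)}\le\delta\,\min\big\{\sigma_{\max}(U_2^TG^{(j)}),\ \sigma_{\min}(U_1^TG^{(j)})\big\}=\delta\min\{\sin\theta_j,\cos\theta_j\}. \tag{8}
$$
*Then, for all $r\ge0$,*
$$
\operatorname{dist}\big(\mathcal R(G^{(r)}),\mathcal R(U_1)\big)\le\tan\theta_r\le\left(\frac{2\lambda_{K+1}+\lambda_K}{2\lambda_K+\lambda_{K+1}}\right)^{r}\tan\theta_0 .
$$

The proof is given in Appendix B. For either $j$, the minimum in (8) is at most $\sin(\theta_{r-1}+\theta_r)$, and this sine is the sum of the two products that appear in (6).

The two changes of subscript play different roles. Using $\sigma_{\min}(U_1^TG^{(j)})$ is the repair. Using $\sigma_{\max}(U_2^TG^{(j)})$ is a relaxation: condition (4) forces exact solves once a single direction of the iterate lies in $\mathcal R(U_1)$, and (8) does not.

The next result describes what happens without the repair.

**Proposition 1.** *Consider the printed condition (4), with $\cos\theta_0>0$.*

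*(a) Suppose that (4) holds at each iteration for some $j\in\{r-1,r\}$. If $K=1$ or $\theta_0\le3\pi/8$, then (3) holds.*

*(b) There is a run of* `AltMaxVar` *with $K=2$ that satisfies (4) at every iteration, for both values of $j$, and has $\operatorname{dist}(\mathcal R(G^{(r)}),\mathcal R(U_1))=1$ for all $r\ge1$.*

Part (a) is proved in Appendix C, and part (b) in Section 5.1. The failure occurs because both quantities in (4) describe the best-aligned direction of the iterate. They do not protect the worst-aligned direction, which determines the distance.

**Remark 1.** Since only (5) is used, any inner solver and any orthonormalization are allowed. Damping is covered as well. For $\gamma\in(0,1)$, the algorithm in [1] orthonormalizes a positive multiple of $(M+\tau\mathbf I)G^{(r-1)}+E^{(r)}$, where $\tau=I(1-\gamma)/\gamma$. Applying the proof to $M+\tau\mathbf I$ gives Theorem 1 with the rate $(\lambda_{K+1}+\tau+\delta)/(\lambda_K+\tau-\delta)$.

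## 5 Numerical Results

Both examples in this section are computed in closed form.

### 5.1 A Counterexample to the Printed Condition

Let $(L,K,I)=(4,2,2)$, $\mu_1=\mu_2=0$, and
$$
X_1=\operatorname{diag}(1,\tfrac12,1,1),\qquad X_2=X_1(:,1\!:\!2).
$$
Then $M=\operatorname{diag}(2,2,1,1)$, $U_1=[e_1,e_2]$, $U_2=[e_3,e_4]$, $\beta=2$, $\delta=1/3$ and $\varrho=4/5$. Put
$$
\eta=\frac1{30},\qquad g_r=\frac{2^re_1+e_3}{\sqrt{4^r+1}},\qquad G^{(0)}=\big[\,g_0,\ \ \eta e_2+\sqrt{1-\eta^2}\,e_4\,\big],
$$
so that $\cos\theta_0=\eta>0$. Let both $Q_i^{(0)}$ be zero except for the entry $Q_i^{(0)}(2,2)=-2\eta/3$.

Run the algorithm with $T=1$ and step sizes $1/\lambda_{\max}(X_i^TX_i)=1$. The gradient step is
$$
Q_i^{(r)}=(\mathbf I-X_i^TX_i)Q_i^{(r-1)}+X_i^TG^{(r-1)} .
$$
It is exact in every row except the second, where
$$
Q_i^{(r)}(2,:)=\tfrac34Q_i^{(r-1)}(2,:)+\tfrac12G^{(r-1)}(2,:),\qquad \tilde Q_i^{(r)}(2,:)=2G^{(r-1)}(2,:).
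$$
The initialization gives $Q_i^{(1)}(2,:)=0$. Whenever the second rows of both $Q_i^{(r)}$ vanish, we have $\sum_iX_iQ_i^{(r)}=\operatorname{diag}(2,0,1,1)\,G^{(r-1)}$. The SVD step merely normalizes nonzero orthogonal columns, so induction gives
$$
Q_i^{(r)}(2,:)=0,\qquad G^{(r)}=[\,g_r,\ e_4\,]\qquad(r\ge1).
$$
Hence (2) holds with $\epsilon^{(1)}=2\eta=1/15$ and $\epsilon^{(r)}=0$ for $r\ge2$.

The minimum in (4) equals $1/\sqrt2$ for $j=0$ and $1/\sqrt5$ for $j=1$. Since $\beta\epsilon^{(1)}=2/15<1/(3\sqrt5)$, condition (4) holds at every iteration for both values of $j$. Yet $e_4\in\mathcal R(G^{(r)})$, so the distance is $1$ for all $r\ge1$. This proves Proposition 1(b).

### 5.2 Sharpness of Lemma 1

Take $(L,K)=(2,1)$, $M=\operatorname{diag}(\lambda_1,\lambda_2)$, $G=[\cos\theta,\sin\theta]^T$ and $G'=[\cos\theta',\sin\theta']^T$. Let $n=[\sin\theta',-\cos\theta']^T$ and $E=-(n^TMG)\,n$. Then $MG+E\in\mathcal R(G')$, and (6) is an equality whenever its left side is nonnegative.

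## 6 Conclusion and Future Work

Linear convergence of inexact `AltMaxVar` follows from testing each update against one vector. The argument retains the rate and constants of [1] and does not depend on which of two consecutive iterates sets the tolerance. The printed accuracy condition needs a repair only when $K\ge2$ and the initial angle exceeds $3\pi/8$. We have not optimized this threshold, and its best value remains to be determined.

## Appendix

### A Proof of Lemma 1

Write $c,s$ for $\cos\theta,\sin\theta$, and $c',s'$ for $\cos\theta',\sin\theta'$.

The matrix $U_1^TG'$ is square, so its transpose also has smallest singular value $c'$. Pick a unit vector $u\in\mathcal R(U_1)$ with $\|G'^Tu\|=c'$. The component of $u$ orthogonal to $\mathcal R(G')$ equals $s'n$ for some unit vector $n\perp\mathcal R(G')$. (If $s'=0$, take any such $n$; one exists because $K<L$.) Then
$$
\|U_1^Tn\|\ge u^Tn=s',\qquad\text{and hence}\qquad\|U_2^Tn\|\le c'.
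$$
Since $n^T(MG+E)=0$, we obtain
$$
\|E\|\ \ge\ \|G^TMn\|\ \ge\ \|G^TU_1\Lambda_1U_1^Tn\|-\|G^TU_2\Lambda_2U_2^Tn\|\ \ge\ c\,\lambda_K\,s'-s\,\lambda_{K+1}\,c' .
$$
The last step uses $\sigma_{\min}(G^TU_1)=c$ and $\|G^TU_2\|=s$ from (1), together with $\sigma_{\min}(\Lambda_1)=\lambda_K$ and $\|\Lambda_2\|=\lambda_{K+1}$. ∎

### B Proof of Theorem 1

Let $c,s$ be the cosine and sine of $\theta_{r-1}$, and let $c',s'$ be those of $\theta_r$. Since $c+s\ge1$ and $c'+s'\ge1$, both $\min\{s,c\}$ and $\min\{s',c'\}$ are at most $cs'+sc'$. Therefore (5), (6) and (8) give
$$
\lambda_K\,cs'-\lambda_{K+1}\,sc'\le\delta\,(cs'+sc'),\qquad\text{i.e.,}\qquad cs'\le\varrho\,sc'. \tag{9}
$$
If $c>0$, then (9) rules out $(c',s')=(0,1)$. So $c'>0$ and $\tan\theta_r\le\varrho\tan\theta_{r-1}$. Induction from $\cos\theta_0>0$ yields $\sin\theta_r\le\tan\theta_r\le\varrho^{\,r}\tan\theta_0$. ∎

### C Proof of Proposition 1(a)

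For $K=1$, conditions (4) and (8) coincide, and Theorem 1 applies.

For general $K$, let $m$ be the minimum in (4), and keep the notation of Appendix B. The squares of the two entries of that minimum sum to one, and the first entry is at most $\sin\theta_j$. Thus $m\le\min\{\sin\theta_j,1/\sqrt2\}$. Assume inductively that $\theta_{r-1}\le3\pi/8$, so that $c>1/3$.

If $\theta_r>\theta_{r-1}$, then $s'>0$, $m\le s'$ and $sc'\le cs'$. Lemma 1 would then give
$$
3\delta\,cs'\le\lambda_K\,cs'-\lambda_{K+1}\,sc'\le\delta m\le\delta s',
$$
contradicting $c>1/3$. Hence $\theta_r\le\theta_{r-1}\le3\pi/8$, which continues the induction.

It follows that $\theta_{r-1}+\theta_r\in[\theta_{r-1},3\pi/4]$. By concavity of the sine on this interval,
$$
cs'+sc'=\sin(\theta_{r-1}+\theta_r)\ge\min\{s,1/\sqrt2\}\ge m .
$$
So (9) holds at every iteration, and (3) follows as in Appendix B. ∎

## References

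[1] X. Fu, K. Huang, M. Hong, N. D. Sidiropoulos, and A. M.-C. So, "Scalable and flexible multiview MAX-VAR canonical correlation analysis," *IEEE Trans. Signal Process.*, vol. 65, no. 16, 2017. arXiv:1605.09459.

[2] P. Horst, "Generalized canonical correlations and their applications to experimental data," *J. Clinical Psychology*, vol. 17, 1961.

[3] Y. Lu and D. P. Foster, "Large scale canonical correlation analysis with iterative least squares," in *Proc. NIPS*, 2014.

[4] R. Ge, C. Jin, S. M. Kakade, P. Netrapalli, and A. Sidford, "Efficient algorithms for large-scale generalized eigenvector computation and canonical correlation analysis," in *Proc. ICML*, 2016. arXiv:1604.03930.

[5] G. H. Golub and C. F. Van Loan, *Matrix Computations*, 3rd ed. Johns Hopkins University Press, 1996.

[6] M. F. Balcan, S. S. Du, Y. Wang, and A. W. Yu, "An improved gap-dependency analysis of the noisy power method," in *Proc. COLT*, 2016. arXiv:1602.07046.

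[7] P. Aguié, M. Even, and L. Massoulié, "Improved analysis of the accelerated noisy power method with applications to decentralized PCA," 2026. arXiv:2602.03682.

[8] S. Shrestha and X. Fu, "Communication-efficient federated linear and deep generalized canonical correlation analysis," arXiv:2109.12400.

[9] M. Hardt and E. Price, "The noisy power method: A meta algorithm with applications," in *Proc. NIPS*, 2014. Numbering as in arXiv:1311.2495.

[10] C. Davis and W. M. Kahan, "The rotation of eigenvectors by a perturbation. III," *SIAM J. Numer. Anal.*, vol. 7, pp. 1–46, 1970.
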